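\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{Step #1:} }
\newcommand{\pstep}[1]{\par\smallskip\noindent\textit{Proof of Step #1:} }

\title{On The Convergence Of Monte Carlo Policy Iteration\\ Without Deep Lookahead Or Exploring Starts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
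Monte Carlo policy iteration simulates one trajectory of the current policy, moves the value estimates of the visited states towards their observed returns, and immediately recomputes the policy. Winnicki and Srikant proved that it converges given exploring starts and a lookahead of depth about $\frac{1}{1-\alpha}\log\frac{1}{1-\alpha}$, where $\alpha$ is the discount factor. With one-step greedy policies, it is now known that convergence can fail. We show that both hypotheses can be removed by a vanishing randomization of the policy improvement step. Actions are drawn from a Boltzmann distribution at a random temperature, whose scale is lowered slowly and is reset if the search reports a large Bellman residual. For every discount factor, lookahead depth, rollout length and Robbins--Monro stepsize sequence, almost surely there are finitely many resets and the iterates converge to the optimal value function. The states need only be reachable. Our general theorem contains that of Winnicki and Srikant as a special case. Under exploring starts we also prove $\tilde O(1/\sqrt k)$ error bounds that do not depend on action gaps, and extend them to model-free first-visit Monte Carlo control.
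\end{abstract}

\section{INTRODUCTION}

A simple way to learn a control policy is to simulate a trajectory, use its returns to correct the estimated values of the states along it, and then act greedily with respect to the corrected estimates. The convergence of this scheme is a classical question \cite{SB,Tsi}. It is difficult because states are updated at different rates, these rates depend on the policy, and the policy changes after every trajectory.

Winnicki and Srikant \cite{WS} obtained convergence by strengthening the improvement step to an $H$-step lookahead. Their Theorem 1 states that the first-visit algorithm with $m$-step rollouts converges almost surely if every state is a possible starting state (``exploring starts'') and
\begin{equation}\label{eq:WS}
\alpha^{H-1}+2(1+\alpha^m)\frac{\alpha^{H-1}}{1-\alpha}<1 .
\end{equation}
For $\alpha=0.99$, this asks for an exact search of depth at least $529$ at every visited state. The condition cannot simply be deleted, since greedy policies with $H=1$ and nonuniform updates can cycle forever \cite{Chen}. In this paper we show that the improvement step can be made smooth instead of deep, and that the smoothing can be withdrawn over time so that the limit is exactly optimal.

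\subsection{Main Contributions}

\paragraph{Convergence For Every Lookahead Depth}
We prove almost sure convergence for a general class of action selection rules (Theorem \ref{thm:main}). For the greedy rule, the theorem gives the result of \cite{WS} under a condition weaker than \eqref{eq:WS}. For a Boltzmann rule with a random temperature, it places \emph{no condition on $\alpha$, $H$ or $m$, and does not need exploring starts} (Corollary \ref{cor:main}). The values are still updated from the first-visit returns of a single trajectory, with one stepsize shared by all states. The policy is still recomputed from the current values after every trajectory. The only addition to the state of the algorithm is one scalar, the temperature. Given exploring starts and unique optimal actions, a sparse version of the rule departs from the algorithm of \cite{WS} in only finitely many iterations.

\paragraph{Finite-Time Bounds And A Model-Free Extension}
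Under exploring starts and an explicit schedule, the error after $k$ trajectories is $\tilde O(1/\sqrt k)$ with high probability, simultaneously for all $k$ (Theorem \ref{thm:rate}). If a vanishing entropy term is added to the returns, the constants are polynomial in $1/(1-\alpha)$, even for $H=1$. The same kind of bound holds for first-visit Monte Carlo control with action values, which uses no model (Corollary \ref{cor:Q}). Finally, we show that the reset cannot be omitted from the almost sure result, however slowly the temperature is lowered (Proposition \ref{prop:neg}).

\subsection{Related Works}

Tsitsiklis \cite{Tsi} proved convergence when all states are updated equally often. For updates along trajectories, convergence is known under acyclicity assumptions \cite{Wang,Lubars}, for $\alpha<1/2$ \cite{DF}, and under \eqref{eq:WS}. Oliviers and Vinnicombe \cite{OV1,OV2} allow every discount factor, but update only the initial state-action pair of each trajectory and equalize the update rates of the actions at each state. They also give a noise-free counterexample for first-visit updates, supported by simulations of the sampled process \cite{OV2}. Chen \cite{Chen} gives a computer-certified counterexample for state values with a common stepsize, and sketches a convergence argument for update frequencies that are within a factor $1/\alpha$ of each other. Our results require no balance between update frequencies and no compensation for them.

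Smooth improvement steps have a long history. One-step SARSA converges under vanishing exploration \cite{SJLS}. Perkins and Precup \cite{PP} prove convergence of approximate policy iteration when the improvement map has a small Lipschitz constant, a condition that keeps the policy away from greedy. The Boltzmann average can be expansive, which causes instability \cite{AL}. Boltzmann policies at several temperatures have been used for exploration in \cite{ADH}.

We use two known ideas from regularized dynamic programming \cite{GSP}. The first is that regularized policy iteration has zero derivative at its fixed point and converges quadratically near it \cite{AM,Cen,Li}. The second is that slow cooling can keep an iterate inside a shrinking region of contraction. The closest use of this idea is by van der Laan and Kallus \cite{LK}, for soft fitted $Q$-iteration with one-step regression targets. Our reset is in the spirit of stochastic approximation with restarts \cite{HFChen}.

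\section{BACKGROUND ON REINFORCEMENT LEARNING}

Consider a Markov decision process (MDP) with finite state space $\cS$, finite action space $\cA$ and discount factor $\alpha\in(0,1)$. Action $u$ in state $i$ costs $g(i,u)\in[0,1]$ and leads to state $j$ with probability $P_{ij}(u)$. A policy $\mu$ assigns a distribution $\mu(\cdot|i)$ on $\cA$ to each state. We write $g_\mu$ for its expected cost vector, $P_\mu$ for its transition matrix, and $J^\mu=\sum_{t\ge0}(\alpha P_\mu)^tg_\mu$ for its value function. The optimal value function is $J^*=\min_\mu J^\mu$. Throughout, $\norm\cdot$ is the supremum norm and $\alpha^\infty=0$.

For $V\in\mathbb R^{\cS}$, let $q_V(i)\in\mathbb R^{\cA}$ be the vector with entries
\[
q_V(i)(u)=g(i,u)+\alpha\sum_jP_{ij}(u)V(j).
\]
The Bellman operator $TV(i)=\min_uq_V(i)(u)$ is an $\alpha$-contraction with fixed point $J^*$. The $H$-step lookahead policy for $V$ picks a minimizer of $q_W(i)$ at each state, where $W=T^{H-1}V$.

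To smooth the minimum, let $\Omega$ be a continuous function on the distributions over $\cA$ that is $1$-strongly convex in the $\ell_1$ norm, with minimum $0$ and maximum $\omega$. For a temperature $t>0$, put
\[
\psi_t(q)=\min_\pi\big\{\ip\pi q+t\,\Omega(\pi)\big\},
\]
and let $\sigma_t(q)$ be the minimizer. We use two standard choices.
\begin{itemize}
\item \emph{Boltzmann:} $\Omega$ is the relative entropy with respect to the uniform distribution. Then $\omega=\log|\cA|$ and $\sigma_t(q)(u)\propto e^{-q(u)/t}$.
\item \emph{Sparse} \cite{MA}: $\Omega(\pi)=\frac{|\cA|}2\sum_u(\pi(u)-1/|\cA|)^2$. The first-order optimality conditions give $\sigma_t(q)(u)=0$ whenever $q(u)\ge\min q+|\cA|t$.
\end{itemize}

\section{CONVERGENCE OF ANNEALED FIRST-VISIT POLICY ITERATION}

We first state what is needed from the improvement step.

\begin{definition}\label{def:rule}
A \emph{selection rule} with constants $\lambda\ge0$, $\beta\in[\alpha,1)$ and $L\ge0$ assigns measurably to each $\tau>0$ and $q\in\mathbb R^{\cA}$ a distribution $\pi_\tau(q)$ and a surcharge $c_\tau(q)\ge0$. With $f_\tau(q)=\ip{\pi_\tau(q)}q+c_\tau(q)$ and $f_0(q)=\min q$, we require:
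\begin{enumerate}[label=(R\arabic*)]
\item $f_\tau(q)\le\max q$ and $|f_\tau(q)-f_\tau(q')|\le(\beta/\alpha)\norm{q-q'}$;
\item $|f_\tau(q)-f_{\tau'}(q)|\le L|\tau-\tau'|$ for all $\tau,\tau'\ge0$;
\item $|\ip{\pi_\tau(q')}q+c_\tau(q')-f_\tau(q)|\le\lambda\norm{q-q'}+\norm{q-q'}^2/(2\tau)$.
\end{enumerate}
\end{definition}

The constant $\lambda$ measures the first-order effect of acting on the wrong action values. By (R2), every rule becomes greedy as $\tau\to0$:
\begin{equation}\label{eq:near}
\min q\le\ip{\pi_\tau(q)}q\le f_\tau(q)\le\min q+L\tau,\qquad 0\le c_\tau(q)\le L\tau .
\end{equation}

\begin{lemma}\label{lem:rules}
The following are selection rules.
\begin{enumerate}[label=(\roman*)]
\item The \emph{greedy rule} picks a minimizer of $q$ and has no surcharge. Its constants are $\lambda=2$, $\beta=\alpha$, $L=0$.
\item The \emph{regularized rule} has $\pi_\tau=\sigma_\tau$ and $c_\tau=\tau\Omega(\sigma_\tau)$. Its constants are $\lambda=0$, $\beta=\alpha$, $L=\omega$.
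\item The \emph{random-temperature rule} has no surcharge, and
\[
\pi_\tau(q)=\frac1\Lambda\int_\tau^{\tau e^\Lambda}\sigma_t(q)\,\frac{dt}t,\qquad\Lambda=\frac2{1-\alpha}.
\]
Its constants are $\lambda=1-\alpha$, $\beta=\alpha(2-\alpha)$, $L=\omega e^\Lambda/\Lambda$.
\end{enumerate}
\end{lemma}

To sample an action from the third rule, draw a fresh uniform $U\in[0,1]$ and use the temperature $\tau e^{\Lambda U}$.

Given a rule, the search backs up values with $T_\tau V(i)=f_\tau(q_V(i))$. By (R1) and \eqref{eq:near}, $T_\tau$ is a $\beta$-contraction that preserves $[0,\frac1{1-\alpha}]^{\cS}$. Its fixed point $J_\tau$ therefore lies in this box, and $J_0=J^*$.

\paragraph{Algorithm:}
Fix a lookahead depth $H\ge1$, a rollout length $m\in\{1,2,\dots,\infty\}$, and the number $N\in\{1,2,\dots,\infty\}$ of time steps whose states are updated. Define
\begin{equation}\label{eq:rho}
\rho=\beta^H\Big(\alpha^{m-1}+\lambda\,\frac{1-\alpha^{m-1}}{1-\alpha}\Big).
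\end{equation}
When $\rho<1$, set
\begin{equation}\label{eq:const}
\begin{gathered}
\eps=\frac{1-\rho}2,\qquad r=\frac{(1-\rho)(1-\alpha)}{\beta^{2H}},\qquad M=1+\frac L{(1-\beta)r},\\
B=\max\Big\{\frac1{1-\alpha},\norm{V_0}\Big\},\qquad\tau_0=\frac{4B}r .
\end{gathered}
\end{equation}
None of these constants depends on the transition probabilities. By (R2),
\begin{equation}\label{eq:path}
\norm{J_\tau-J_{\tau'}}\le\frac{L|\tau-\tau'|}{1-\beta}=(M-1)r|\tau-\tau'|\qquad(\tau,\tau'\ge0).
\end{equation}

\begin{algorithm}[ht]
\caption{Annealed First-Visit Monte Carlo Policy Iteration}\label{alg}
\textbf{Input}: $V_0,H,m,N$, a selection rule, and deterministic stepsizes $\gamma_k\in(0,1]$ and cooling rates $\eta_k\in[0,1]$. For $k=0,1,2,\dots$:
\begin{algorithmic}[1]
\STATE Let $W_k=T_{\tau_k}^{H-1}V_k$, $\mu_{k+1}(\cdot|i)=\pi_{\tau_k}(q_{W_k}(i))$ and $c_k(i)=c_{\tau_k}(q_{W_k}(i))$.
\STATE Draw $x_0$ from a fixed distribution $p$ and simulate $x_0,u_0,x_1,u_1,\dots$ under $\mu_{k+1}$. Let $\cD_k=\{x_t:t<N\}$. If $i\in\cD_k$ is first visited at time $t$, its return is
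\[
G_k(i)=\sum_{0\le s<m}\alpha^s\big(g(x_{t+s},u_{t+s})+c_k(x_{t+s})\big)+\alpha^mW_k(x_{t+m}).
\]
\STATE Set $V_{k+1}(i)=(1-\gamma_k)V_k(i)+\gamma_kG_k(i)$ for $i\in\cD_k$, and $V_{k+1}(i)=V_k(i)$ otherwise.
\STATE If $|T^H_{\tau_k}V_k(i)-V_k(i)|\le2r\tau_k$ for all $i\in\cD_k$, \emph{cool}: set $\tau_{k+1}=\tau_k/(1+\eta_k)$. Otherwise \emph{reset}: set $\tau_{k+1}=\tau_0$ and truncate the entries of $V_{k+1}$ to $[-B,B]$.
\end{algorithmic}
\end{algorithm}

\paragraph{Remarks:}
The search is run only at states on the trajectory, and the number $T^H_{\tau_k}V_k(i)$ in line 4 is its root value. With the greedy rule the temperature has no effect, and Algorithm \ref{alg} is the first-visit algorithm of \cite{WS}.

Each cost plus surcharge lies in $[0,1+L\tau_0]$, and $\min q\le f_\tau(q)\le\max q$. By induction, all entries of $V_k$, $W_k$, $q_{W_k}$ and $G_k$ are bounded in absolute value by
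\begin{equation}\label{eq:bounded}
B'=B(1+L\tau_0).
\end{equation}
For rules with no surcharge the same induction gives the bound $B$. For such rules the truncation does nothing, and a reset changes only the temperature.

Let $\cF_k$ be the history before the $k$th trajectory is drawn, and let $p_k(i)=P(i\in\cD_k\mid\cF_k)$. Let $\bar\tau_k=\tau_0/\prod_{j<k}(1+\eta_j)$ be the temperature in the absence of resets, so that $\bar\tau_k\le\tau_k\le\tau_0$.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There are $p_*>0$ and $C\ge0$ such that $p_k(i)\ge p_*e^{-C/\tau_k}$ for all $i$ and $k$.
\item $\rho<1$.
\item $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\item $\bar\tau_k\to0$, $\sum_k(\gamma_k/\bar\tau_k)^2<\infty$, and $2M\eta_k\le\eps p_*\gamma_ke^{-C/\bar\tau_k}$ for all large $k$.
\end{enumerate}
\end{assumption}

We comment on each part in turn.
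\begin{enumerate}[label=(\alph*)]
\item Exploring starts gives this part with $C=0$ and $p_*=\min_ip(i)$. Lemma \ref{lem:as} gives it without exploring starts.
\item This part always holds for the regularized rule, where $\rho=\alpha^{m+H-1}$, and for the random-temperature rule, where $\rho=\beta^H$. For the greedy rule it reads $\alpha^{m+H-1}+2\alpha^H\frac{1-\alpha^{m-1}}{1-\alpha}<1$, which is implied by \eqref{eq:WS}.
\item This is the stepsize condition of \cite{WS}.
\item This part can always be arranged, again by Lemma \ref{lem:as}. For example, if $\gamma_k=(k+1)^{-2/3}$, one can take $\bar\tau_k=\tau_0/\sqrt{\log(k+e)}$.
\end{enumerate}

\begin{lemma}\label{lem:as}
(i) Suppose that every state is \emph{reachable}, meaning that it has positive probability of appearing before time $N$ under uniformly random actions. Then (a) holds for the Boltzmann versions of the regularized and random-temperature rules.

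(ii) For any stepsizes satisfying (c), there are cooling rates, depending only on the stepsizes, that satisfy (d) for all values of $p_*,C,M,\eps$ and $\tau_0$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, almost surely Algorithm \ref{alg} resets finitely many times, $V_k\to J^*$, and $J^{\mu_k}\to J^*$.
\end{theorem}

Taking the greedy rule recovers Theorem 1 of \cite{WS}. Taking the random-temperature rule gives the following.

\begin{corollary}\label{cor:main}
Let $\alpha$, $H$, $m$ and $V_0$ be arbitrary and let the stepsizes satisfy (c). Use the random-temperature rule and the cooling rates of Lemma \ref{lem:as}.
\begin{enumerate}[label=(\roman*)]
\item In the Boltzmann version, the conclusions of Theorem \ref{thm:main} hold whenever every state is reachable.
\item In the sparse version, they hold under exploring starts, and almost surely $\mu_k$ is optimal for all large $k$. If each state has a unique optimal action, then almost surely all but finitely many iterations are exactly those of the greedy rule.
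\end{enumerate}
\end{corollary}

All proofs are in the Appendix.

\subsection{Proof Idea}

Given $V$ and $\tau$, let $W$, $\mu$ and $c$ be as in line 1 of Algorithm \ref{alg}, and write $T_{\mu,c}J=g_\mu+c+\alpha P_\mu J$. The vector of expected returns is $F_\tau(V)=T^m_{\mu,c}W$. A contraction in the supremum norm is insensitive to the rates at which different states are updated. The analysis of \cite{WS} uses depth to obtain such a contraction everywhere. We need it only on a ball whose radius is proportional to the temperature.

\begin{lemma}\label{lem:local}
If $\rho<1$ and $\norm{V-J_\tau}\le r\tau$, then $\norm{F_\tau(V)-J_\tau}\le(1-\eps)\norm{V-J_\tau}$.
\end{lemma}

At temperature $\tau_0$, the ball contains every vector with entries in $[-B,B]$. By \eqref{eq:path}, one cooling step changes its center and radius by a total of at most $M\eta_k$ times the new radius. Under slow cooling the contraction makes up for this, so only noise can push the iterate out. A reset puts the iterate back in the ball, and after a sufficiently late reset the remaining noise is too small to push it out again. Hence there are finitely many resets. From then on the test in line 4 is passed with a tolerance that tends to zero, which forces $V_k\to J^*$.

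\subsection{Novelty of the Proof Technique}

The quadratic estimate for regularized policy iteration relies on adding the regularizer to the costs. Without that term, a Boltzmann policy has a first-order sensitivity that does not shrink with the temperature, and long rollouts multiply it by $1/(1-\alpha)$. We observe that the missing term is a logarithmic derivative, $t\Omega(\sigma_t)=t\,\partial_t\psi_t$. Its average over a log-uniform temperature therefore telescopes to
\[
\frac{\psi_{\tau e^\Lambda}(q)-\psi_\tau(q)}\Lambda ,
\]
which is $(2/\Lambda)$-Lipschitz in $q$. For a wide enough window it can be left out, and this is why Corollary \ref{cor:main} can use the original costs. The other ingredient is a pathwise tracking lemma (Lemma \ref{lem:track}). It allows history-dependent update rates, and it lets the policy and the temperature change after every trajectory.

\section{EXTENSIONS OF ANNEALED FIRST-VISIT POLICY ITERATION}

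\subsection{Finite-Time Bounds}

Suppose that a constant lower bound $p_*$ on the visit probabilities is known. Fix $\delta\in(0,1)$ and define a schedule recursively by
\begin{equation}\label{eq:schedule}
\ell_k=\log\frac{2|\cS|(k+2)^2}\delta,\qquad R_k=\frac B{r\bar\tau_k}+2M,\qquad\gamma_k=\frac{\eps^2}{64R_k^2\ell_k},\qquad\eta_k=\frac{\eps p_*\gamma_k}{2M}.
\end{equation}

\begin{theorem}\label{thm:rate}
Suppose that $\rho<1$ and $p_k(i)\ge p_*>0$ for all $i$ and $k$. Use the schedule \eqref{eq:schedule} and put $n_k=\eps^3p_*k/(M^3\ell_k)$. With probability at least $1-\delta$, Algorithm \ref{alg} never resets and, for all $k\ge1$,
\[
\norm{V_k-J^*}\le\mathcal E_k:=\underbrace{4MB\,e^{-n_k/4096}}_{\text{initial cooling}}+\underbrace{16B/\sqrt{n_k}}_{\text{sampling}},\qquad\norm{J^{\mu_{k+1}}-J^*}\le\frac{2\mathcal E_k}{1-\alpha}.
\]
Moreover, the conclusions of Theorem \ref{thm:main} hold with probability one.
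\end{theorem}

\paragraph{Interpretation Of Finite-Time Bounds:}
\begin{itemize}
\item Rate: up to a logarithm, the dependence on $k$ is that of averaging independent returns of a fixed policy. No action gap appears.
\item Role of lookahead: take the regularized Boltzmann rule with $m=\infty$ and $V_0=0$. Then $\eps=1/2$ and $M=1+\alpha^{2H}\log|\cA|/(1-\alpha)^2$. Accuracy $\zeta\le1$ is reached after $\tilde O\big(M^3/((1-\alpha)^2p_*\zeta^2)\big)$ trajectories. This is polynomial at $H=1$, and further depth reduces $M$ towards $1$.
\item Price of omitting the surcharge: for the random-temperature rule, $M$ contains the factor $e^{2/(1-\alpha)}$. We do not know whether a polynomial bound is possible with no surcharge.
\end{itemize}

\subsection{Extension To Model-Free Monte Carlo Control}\label{sec:Q}

The model is used only in the search and the reset test, and the high-probability bound can do without both. Store a table $Q_k(i,u)$. Let $\mu_{k+1}(\cdot|i)=\pi_{\bar\tau_k}(Q_k(i,\cdot))$ and $c_k(i)=c_{\bar\tau_k}(Q_k(i,\cdot))$. Start a trajectory from a random state-action pair, each pair having probability at least $p_*$, and then follow $\mu_{k+1}$. For every pair first visited at a time $t<N$, move its entry with stepsize $\gamma_k$ towards
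\[
g(x_t,u_t)+\sum_{s\ge1}\alpha^s\big(g(x_{t+s},u_{t+s})+c_k(x_{t+s})\big).
\]
With the random-temperature rule, this is first-visit Monte Carlo control with exploring starts, ordinary returns and a common stepsize.

\begin{corollary}\label{cor:Q}
Use the regularized or the random-temperature rule. Put $\rho=\alpha\lambda/(1-\alpha)$ and $r=(1-\rho)(1-\alpha)$. Define all other quantities as in \eqref{eq:const}, \eqref{eq:schedule} and Theorem \ref{thm:rate}, with $Q_0$ in place of $V_0$ and $|\cS||\cA|$ in place of $|\cS|$. For every $\alpha\in(0,1)$, with probability at least $1-\delta$, we have $\norm{Q_k-q_{J^*}}\le\mathcal E_k$ for all $k\ge1$.
\end{corollary}

\subsection{Necessity Of The Reset}\label{sec:neg}

By Theorem \ref{thm:rate}, a schedule fixed in advance succeeds with probability as close to one as desired. It cannot in general succeed with probability one.

\begin{proposition}\label{prop:neg}
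There is an MDP with four states, two actions and exploring starts that has the following property. Take $H=N=1$, $m=\infty$, any $V_0$, any stepsizes satisfying Assumption \ref{as}(c), and the Boltzmann version of the regularized or random-temperature rule. If line 4 of Algorithm \ref{alg} is replaced by any deterministic sequence of positive temperatures $\tau_k\to0$, then $P(V_k\to J^*)<1$.
\end{proposition}

As in the counterexample of \cite{Chen} for greedy policies, unequal update rates sustain an oscillation that traps the iterates with positive probability. Our example can be checked by hand.

\section{CONCLUSION}

First-visit Monte Carlo policy iteration needs neither deep lookahead nor exploring starts, provided that the greedy step is approached gradually and the temperature is allowed to reset. Lookahead then serves to improve the constants in the error bound. Two questions remain open here: whether polynomial constants can be obtained with no surcharge, and how best to replace the reset test when no model is available.

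\begin{thebibliography}{99}
\bibitem{AM} V. Aguirregabiria and P. Mira. Swapping the nested fixed point algorithm: a class of estimators for discrete Markov decision models. \emph{Econometrica}, 70, 2002.
\bibitem{ADH} S. Anderson, C. Darken and J. Hespanha. Zero-sum turn games using Q-learning: finite computation with security guarantees. arXiv:2509.13585, 2025.
\bibitem{AL} K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. \emph{ICML}, 2017.
\bibitem{Cen} S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70, 2022.
\bibitem{HFChen} H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.
\bibitem{Chen} Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration: a certified counterexample. arXiv:2606.15978, 2026.
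\bibitem{DF} S. Delattre and N. Fournier. Markov decision processes: on the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800, 2025.
\bibitem{GSP} M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem{Li} Z. Li et al. Bridging the gap between Newton-Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.
\bibitem{Lubars} J. Lubars, A. Winnicki, M. Livesay and R. Srikant. Optimistic policy iteration for MDPs with acyclic transient state structure. Preprint, 2021.
\bibitem{MA} A. Martins and R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. \emph{ICML}, 2016.
\bibitem{OV1} O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates. arXiv:2606.10580, 2026.
\bibitem{OV2} O. Oliviers and G. Vinnicombe. Exploring starts are not enough: counterexamples and a fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.
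\bibitem{PP} T. J. Perkins and D. Precup. A convergent form of approximate policy iteration. \emph{NIPS}, 2002.
\bibitem{SJLS} S. Singh, T. Jaakkola, M. L. Littman and C. Szepesv\'ari. Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Machine Learning}, 2000.
\bibitem{SB} R. S. Sutton and A. G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.
\bibitem{Tsi} J. N. Tsitsiklis. On the convergence of optimistic policy iteration. \emph{JMLR}, 3:59--72, 2002.
\bibitem{LK} L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.
\bibitem{Wang} C. Wang, S. Yuan, K. Shao and K. Ross. On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning. \emph{ICLR}, 2022.
\bibitem{WS} A. Winnicki and R. Srikant. On the convergence of policy iteration-based reinforcement learning with Monte Carlo policy evaluation. \emph{AISTATS}, PMLR 206:9852--9878, 2023.
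\end{thebibliography}

\appendix

\section{PROOF OF LEMMA \ref{lem:rules}}

For the greedy rule, $f_\tau=\min$, and a minimizer $u$ of $q'$ satisfies $0\le q(u)-\min q\le2\norm{q-q'}$. This proves (i). We prove the other two parts in steps.

\step1 For all $t>0$ and all $q,q'$,
\begin{equation}\label{eq:quad}
0\le\ip{\sigma_t(q')}q+t\Omega(\sigma_t(q'))-\psi_t(q)\le\frac{\norm{q-q'}^2}{2t}.
\end{equation}

\pstep1 The left inequality is the definition of $\psi_t$. Let $\pi=\sigma_t(q)$ and $\pi'=\sigma_t(q')$. Strong convexity and the optimality of $\pi'$ give
\[
\ip{\pi'}{q'}+t\Omega(\pi')\le\ip\pi{q'}+t\Omega(\pi)-\tfrac t2\norm{\pi-\pi'}_1^2 .
\]
So the middle expression in \eqref{eq:quad} is at most $\ip{\pi'-\pi}{q-q'}-\frac t2\norm{\pi-\pi'}_1^2\le\norm{q-q'}^2/(2t)$.

\step2 Part (ii) holds.

\pstep2 Here $f_\tau=\psi_\tau$. It is a minimum of functions that are $1$-Lipschitz in $q$ and $\omega$-Lipschitz in $\tau\ge0$, so it has the same Lipschitz constants. Evaluating at a minimizer of $\Omega$ gives $\psi_\tau(q)\le\max q$. Step 1 is (R3) with $\lambda=0$.

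\step3 Part (iii) holds.

\pstep3 The function $t\mapsto\psi_t(q)$ is concave, and $\Omega(\sigma_t(q))$ is a supergradient at $t$. Therefore
\[
\bar c(q):=\frac1\Lambda\int_\tau^{\tau e^\Lambda}t\Omega(\sigma_t(q))\frac{dt}t=\frac{\psi_{\tau e^\Lambda}(q)-\psi_\tau(q)}\Lambda ,
\]
and $\bar c$ is Lipschitz with constant $2/\Lambda=1-\alpha$. Averaging the identity $\psi_t(q)=\ip{\sigma_t(q)}q+t\Omega(\sigma_t(q))$ shows that $f_\tau+\bar c$ is an average of the $\psi_t$, and so is $1$-Lipschitz. Thus $f_\tau$ is $(2-\alpha)$-Lipschitz. It is an average of the entries of $q$, so (R1) holds with $\beta=\alpha(2-\alpha)=1-(1-\alpha)^2$.

Averaging \eqref{eq:quad} and using $t\ge\tau$ gives
\[
0\le\ip{\pi_\tau(q')}q-f_\tau(q)+\bar c(q')-\bar c(q)\le\frac{\norm{q-q'}^2}{2\tau}.
\]
This gives (R3) with $\lambda=1-\alpha$.

Finally, $d(t)=\ip{\sigma_t(q)}q-\min q$ is continuous and lies in $[0,\omega t]$. Hence $f_\tau(q)\to\min q$ as $\tau\to0$, and
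\[
|\partial_\tau f_\tau(q)|=\frac{|d(\tau e^\Lambda)-d(\tau)|}{\Lambda\tau}\le\frac{\omega e^\Lambda}\Lambda .
\]
This gives (R2). \qed

\section{PROOF OF LEMMA \ref{lem:as}}

(i) By \eqref{eq:bounded}, both rules give each action probability at least $e^{-2B'/\tau_k}/|\cA|$. Let $t_i$ be the earliest time at which state $i$ has positive probability under uniformly random actions, and let $p_*$ be the smallest of these probabilities over $i$. Then $t_i<\min\{N,|\cS|\}$. Comparing the two policies path by path gives $p_k(i)\ge p_*e^{-2B'|\cS|/\tau_k}$.

(ii) Let $s_k=\sum_{j\ge k}\gamma_j^2$, which decreases to $0$. Define $a_0=1$, $a_{k+1}=(1+\eta_k)a_k$, and
\[
\eta_k=\gamma_ke^{-a_k^2}\,\mathbf 1\{a_k\le s_k^{-1/4}\}.
\]
Then $\bar\tau_k=\tau_0/a_k$. If $a_k$ were bounded, the indicator would eventually equal $1$. This would give $\sum_k\eta_k=\infty$ and so $a_k\to\infty$, a contradiction. Hence $\bar\tau_k\to0$.

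By induction, $a_k\le\max\{1,2s_k^{-1/4}\}$. Since $\gamma_k^2s_k^{-1/2}\le2(s_k^{1/2}-s_{k+1}^{1/2})$, we get $\sum_k\gamma_k^2a_k^2<\infty$. Finally, $\eta_ke^{C/\bar\tau_k}/\gamma_k\le\exp(Ca_k/\tau_0-a_k^2)\to0$. \qed

\section{PROOF OF LEMMA \ref{lem:local}}

Let $d=\norm{V-J_\tau}$ and $\Delta=T_{\mu,c}J_\tau-J_\tau$. Fix $i$ and put $q=q_{J_\tau}(i)$ and $q'=q_W(i)$. Then
\[
\Delta(i)=\ip{\pi_\tau(q')}q+c_\tau(q')-f_\tau(q),\qquad\norm{q-q'}\le\alpha\beta^{H-1}d\le\beta^Hd .
\]
By (R3), $\norm\Delta\le\lambda\beta^Hd+\beta^{2H}d^2/(2\tau)$. Since $T_{\mu,c}W=T_\tau^HV$ and $T_{\mu,c}$ is affine,
\[
F_\tau(V)-J_\tau=(\alpha P_\mu)^{m-1}(T^H_\tau V-J_\tau)+\sum_{0\le t<m-1}(\alpha P_\mu)^t\Delta ,
\]
where the first term is absent if $m=\infty$. Taking norms and using $d\le r\tau$,
\[
\norm{F_\tau(V)-J_\tau}\le\rho d+\frac{\beta^{2H}d^2}{2(1-\alpha)\tau}\le\Big(\rho+\frac{1-\rho}2\Big)d=(1-\eps)d .
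\]
\qed

\section{PROOF OF THEOREM \ref{thm:main} AND COROLLARY \ref{cor:main}}\label{app:main}

Put $h_k(i)=\gamma_kp_k(i)\in[0,1]$ and
\[
z_k(i)=\mathbf 1\{i\in\cD_k\}\big(G_k(i)-V_k(i)\big)-p_k(i)\big(F_{\tau_k}(V_k)(i)-V_k(i)\big).
\]
The strong Markov property at the first visit to $i$ gives $E[z_k(i)\mid\cF_k]=0$. If iteration $k$ does not reset, then
\begin{equation}\label{eq:SA}
V_{k+1}(i)=(1-h_k(i))V_k(i)+h_k(i)F_{\tau_k}(V_k)(i)+\gamma_kz_k(i).
\end{equation}
Define the scaled error and the scaled noise by
\[
X_k=\frac{V_k-J_{\tau_k}}{r\tau_k},\qquad\xi_k=\mathbf 1\{\norm{X_k}\le1\}\,\frac{(1+\eta_k)\gamma_k}{r\tau_k}\,z_k .
\]
The $\xi_k$ are martingale differences. At $k=0$, and immediately after any reset,
\begin{equation}\label{eq:start}
\norm{X_k}\le\frac{2B}{r\tau_0}=\frac12 .
\end{equation}

\begin{lemma}\label{lem:track}
Fix a sample path and a time $s$ with $\norm{X_s}\le1/2$. Suppose that for all states $i$,
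\begin{align}
2M\eta_k&\le\eps h_k(i)&&\text{for all }k\ge s,\label{eq:slow}\\
\Big|\sum_{l=j}^k\xi_l(i)\Big|&\le\frac\eps4\Big(1+\sum_{l=j}^kh_l(i)\Big)&&\text{for all }k\ge j\ge s.\label{eq:noise}
\end{align}
Then for every $k\ge s$, we have $\norm{X_k}\le1$ and iteration $k$ does not reset.
\end{lemma}

\begin{proof}
Suppose that $l\ge s$ and $\norm{X_l}\le1$. Then
\[
\norm{T^H_{\tau_l}V_l-V_l}\le(1+\beta^H)\norm{V_l-J_{\tau_l}}\le2r\tau_l ,
\]
so iteration $l$ cools and $\tau_l=(1+\eta_l)\tau_{l+1}$. By Lemma \ref{lem:local}, the vector $U_l=(F_{\tau_l}(V_l)-J_{\tau_l})/(r\tau_l)$ has norm at most $1-\eps$. Fix a state $i$ and suppress it from the notation. From \eqref{eq:SA},
\[
X_{l+1}=(1+\eta_l)\big[(1-h_l)X_l+h_lU_l\big]+\xi_l+\frac{J_{\tau_l}-J_{\tau_{l+1}}}{r\tau_{l+1}} .
\]
The bracket has absolute value at most $1$. By \eqref{eq:path}, the last term has absolute value at most $(M-1)\eta_l$. Using \eqref{eq:slow},
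\begin{equation}\label{eq:one}
X_{l+1}\le(1-h_l)X_l+h_l(1-\eps)+M\eta_l+\xi_l\le(1-h_l)X_l+h_l(1-\eps/2)+\xi_l .
\end{equation}

Now assume inductively that $\norm{X_l}\le1$ for $s\le l\le k$. Let $j$ be the last index in $[s,k]$ with $X_j\le1-\eps/4$, which exists because $s$ is such an index. By \eqref{eq:one},
\[
X_{j+1}\le1-\frac\eps4-\frac\eps4h_j+\xi_j,\qquad X_{l+1}\le X_l-\frac\eps4h_l+\xi_l\quad(j<l\le k).
\]
Adding these inequalities and applying \eqref{eq:noise},
\[
X_{k+1}\le1-\frac\eps4+\sum_{l=j}^k\Big(\xi_l-\frac\eps4h_l\Big)\le1 .
\]
The same argument applies to $-X$, which completes the induction.
\end{proof}

We now prove Theorem \ref{thm:main}.

\step1 Almost surely, \eqref{eq:slow} and \eqref{eq:noise} hold for all sufficiently large $s$.

\pstep1 Since $\tau_k\ge\bar\tau_k$, parts (a) and (d) of Assumption \ref{as} give \eqref{eq:slow}. By \eqref{eq:bounded}, $|\xi_k(i)|\le8B'\gamma_k/(r\bar\tau_k)$, and these bounds are square summable by (d). So the martingale $\sum_k\xi_k(i)$ converges almost surely. The Cauchy criterion gives \eqref{eq:noise}.

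\medskip
The remaining steps use only Step 1 and the limits $\gamma_k\to0$ and $\bar\tau_k\to0$.

\step2 Almost surely there are finitely many resets, $\tau_k\to0$, and every state belongs to infinitely many $\cD_k$.

\pstep2 By Step 1, \eqref{eq:start} and Lemma \ref{lem:track}, any sufficiently late reset is the last one. So $\tau_k$ is eventually a constant multiple of $\bar\tau_k$, and tends to $0$. Since $\bar\tau_k\to0$, we have $\sum_k\eta_k=\infty$. Then \eqref{eq:slow} gives $\sum_kp_k(i)=\infty$ for every $i$. L\'evy's conditional Borel--Cantelli lemma gives the last claim.

\step3 Almost surely, $V_k\to J^*$.

\pstep3 Let $k$ be later than all resets and let $i\in\cD_k$. We have $|V_{k+1}(i)-V_k(i)|\le2B'\gamma_k$, and the test in line 4 is passed. Also, by \eqref{eq:path},
\[
\norm{T^H_{\tau_k}V_k-J^*}\le\beta^H\norm{V_k-J^*}+2(M-1)r\tau_k .
\]
Together these give
\[
|V_{k+1}(i)-J^*(i)|\le\beta^H\norm{V_k-J^*}+2Mr\tau_k+2B'\gamma_k .
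\]
Each entry is updated infinitely often and is constant between updates. So the finite number $d=\limsup_k\norm{V_k-J^*}$ satisfies $d\le\beta^Hd$, and $d=0$.

\step4 Almost surely, $J^{\mu_k}\to J^*$.

\pstep4 Apply \eqref{eq:near} to $q_{W_k}(i)$, which is within $\alpha\norm{W_k-J^*}$ of $q_{J^*}(i)$. This gives
\[
0\le\ip{\mu_{k+1}(\cdot|i)}{q_{J^*}(i)}-J^*(i)\le L\tau_k+2\alpha\norm{W_k-J^*}.
\]
Applying $\sum_{t\ge0}(\alpha P_{\mu_{k+1}})^t$ to the vector in the middle yields $J^{\mu_{k+1}}-J^*$. Hence
\begin{equation}\label{eq:policy}
\norm{J^{\mu_{k+1}}-J^*}\le\frac{L\tau_k+2\alpha\norm{W_k-J^*}}{1-\alpha}.
\end{equation}
By Steps 2 and 3 and \eqref{eq:path}, $T^h_{\tau_k}V_k\to J^*$ for every $h\ge0$. In particular $W_k\to J^*$. \qed

\paragraph{Proof of Corollary \ref{cor:main}.}
Assumption \ref{as} holds in both cases by Lemmas \ref{lem:rules} and \ref{lem:as}, so Theorem \ref{thm:main} applies. By Step 4, every vector of action values used in the search at a state $i$ converges to $q_{J^*}(i)$. The sparse rule gives no mass to actions whose value exceeds the minimum by $|\cA|e^\Lambda\tau_k$ or more, and this threshold tends to $0$. So eventually it selects only optimal actions, at every depth of the search. If optimal actions are unique, it eventually selects the greedy action with probability one, and every backup is a minimum. \qed

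\section{PROOF OF THEOREM \ref{thm:rate}}\label{app:rate}

We keep the notation of Appendix \ref{app:main}. The schedule \eqref{eq:schedule} has $\gamma_k,\eta_k\in(0,1]$ and satisfies \eqref{eq:slow} with $s=0$.

\step1 For all $i$ and $k$,
\[
|\xi_k(i)|\le\frac{\eps^2}{16R_k\ell_k},\qquad E[\xi_k(i)^2\mid\cF_k]\le\frac{\eps^2h_k(i)}{16\ell_k}.
\]

\pstep1 We may assume $\norm{X_k}\le1$. Then $V_k$ and $W_k$ are within $r\tau_k$ of $J_{\tau_k}$, so their entries lie in $[-r\tau_k,\frac1{1-\alpha}+r\tau_k]$. By \eqref{eq:near}, the returns lie in $[-r\tau_k,\frac{1+L\tau_k}{1-\alpha}+r\tau_k]$. Since $L/(1-\alpha)\le(M-1)r$ and $\bar\tau_k\le\tau_k$,
\[
|G_k(i)-V_k(i)|\le B+2Mr\tau_k\le R_kr\tau_k .
\]
Thus $|z_k(i)|\le2R_kr\tau_k$ and $E[z_k(i)^2\mid\cF_k]\le p_k(i)(R_kr\tau_k)^2$. The claim follows from $1+\eta_k\le2$ and the definition of $\gamma_k$.

\step2 Let $A_j$ be the event that the inequality in \eqref{eq:noise} fails for the given $j$, some $i$ and some $k\ge j$. Then $P(A_j)\le\delta/(j+2)^2$.

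\pstep2 Put $\theta=4\ell_j/\eps$. For $l\ge j$ we have $\ell_l\ge\ell_j$, so $\theta|\xi_l(i)|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and Step 1,
\[
E[e^{\pm\theta\xi_l(i)}\mid\cF_l]\le e^{\ell_jh_l(i)}=e^{\theta\eps h_l(i)/4}.
\]
For each sign, $\exp\big(\theta\sum_{l=j}^k(\pm\xi_l(i)-\eps h_l(i)/4)\big)$ is therefore a nonnegative supermartingale with initial value $1$. By Ville's inequality, the probability that it ever exceeds $e^{\theta\eps/4}=e^{\ell_j}$ is at most $e^{-\ell_j}$. A union bound over signs and states proves the step.

\step3 For all $k\ge1$, $Mr\bar\tau_k\le\mathcal E_k$.

\pstep3 Let $y_k=B/(r\bar\tau_k)$, so that $y_0=1/4$ and $y_{k+1}=(1+\eta_k)y_k$. Let $\Phi(y)=y^2+16M^2\log(4y)$. Since $\log(1+\eta)\ge\eta/2$ on $[0,1]$,
\[
\Phi(y_{j+1})-\Phi(y_j)\ge\eta_j(2y_j^2+8M^2)\ge\eta_jR_j^2=\frac{\eps^3p_*}{128M\ell_j}.
\]
Summing over $j<k$ gives $\Phi(y_k)\ge M^2n_k/128$. So either $y_k^2\ge M^2n_k/256$ or $\log(4y_k)\ge n_k/4096$. In both cases $Mr\bar\tau_k=MB/y_k\le\mathcal E_k$.

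\step4 The theorem holds.

\pstep4 With probability at least $1-\delta$, no $A_j$ occurs. On this event, \eqref{eq:start} and Lemma \ref{lem:track} with $s=0$ show that there is no reset and that $\norm{X_k}\le1$ for all $k$. By \eqref{eq:path}, both $\norm{V_k-J^*}$ and $\norm{W_k-J^*}$ are then at most $Mr\bar\tau_k\le\mathcal E_k$. The policy bound follows from \eqref{eq:policy} and $L\le(1-\alpha)Mr$.

By the Borel--Cantelli lemma, almost surely only finitely many $A_j$ occur. This gives the conclusion of Step 1 of Appendix \ref{app:main}. Since $\bar\tau_k\to0$ and $\gamma_k\to0$, the remaining steps of that appendix give the almost sure statements. \qed

\section{SECTION \ref{sec:Q} - PROOFS}

For the two rules, $\rho$ equals $0$ and $\alpha$ respectively, so $\rho<1$. Let $Q^\tau=q_{J_\tau}$. Its entries lie in $[0,\frac1{1-\alpha}]$, and it satisfies \eqref{eq:path} in place of $J_\tau$.

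Suppose that $d=\norm{Q-Q^\tau}\le r\tau$, and let $\mu$ and $c$ be obtained from $Q$ at temperature $\tau$. By (R3), $\norm{T_{\mu,c}J_\tau-J_\tau}\le\lambda d+d^2/(2\tau)$. The table of expected first-visit returns is $q_J$, where $J$ is the fixed point of $T_{\mu,c}$. Hence
\[
\norm{q_J-Q^\tau}\le\frac\alpha{1-\alpha}\Big(\lambda d+\frac{d^2}{2\tau}\Big)\le(1-\eps)d ,
\]
which is the conclusion of Lemma \ref{lem:local}. The strong Markov property gives \eqref{eq:SA} with pairs in place of states, and the returns lie in $[0,\frac{1+L\bar\tau_k}{1-\alpha}]$.

Lemma \ref{lem:track} and Steps 1--3 of Appendix \ref{app:rate} use only these facts, apart from the check that the reset test is passed, which is not needed here. So with probability at least $1-\delta$, we have $\norm{Q_k-Q^{\bar\tau_k}}\le r\bar\tau_k$ for all $k$. It follows that $\norm{Q_k-q_{J^*}}\le Mr\bar\tau_k\le\mathcal E_k$ for all $k\ge1$. \qed

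\section{SECTION \ref{sec:neg} - PROOFS}

The states are $0,1,2,3$, and $\alpha^2=200/201$. From states $1,2,3$, both actions lead to state $0$ at no cost. In state $0$, the \emph{good} action costs $0$ and leads to state $1$ or $3$ with equal probability. The \emph{bad} action costs $1$ and leads to state $2$. Thus $J^*=0$. Choose a starting distribution of full support with $p(1):p(2):p(3)=100:1:\frac1{100}$, and let $D=\operatorname{diag}(100,1,\frac1{100})$.

In this appendix, $(x,y,z)$ denotes the coordinates of a vector $v\in\mathbb R^3$, and $\mathbf e=(1,1,1)$. Put
\[
v_k=\frac{1-\alpha^2}\alpha\big(V_k(1),V_k(2),V_k(3)\big),\qquad\theta=\frac{1-\alpha^2}{\alpha^2}=\frac1{200},\qquad\varphi(v)=\frac{x+z}2-y-\theta .
\]
The estimated cost of the good action minus that of the bad action is $\varphi(v_k)/\theta$. Let $b_k$ be the probability of the bad action under $\mu_{k+1}$. By \eqref{eq:near},
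\begin{equation}\label{eq:b}
(1-b_k)\varphi(v_k)\le\theta L\tau_k,\qquad-b_k\varphi(v_k)\le\theta L\tau_k .
\end{equation}
On the scale of $v_k$, a return from state $1$, $2$ or $3$ equals $(1-\alpha^2)\sum_{n\ge0}\alpha^{2n}\mathbf 1\{\text{decision }n\text{ is bad}\}$, plus a surcharge of order $\tau_k$. The iterates are bounded as in \eqref{eq:bounded}, with $\sup_k\tau_k$ in place of $\tau_0$. Therefore
\begin{equation}\label{eq:v}
v_{k+1}=v_k+\gamma_kp(2)D(b_k\mathbf e-v_k+o_k)+\gamma_kw_k ,
\end{equation}
where $\norm{o_k}$ is at most a constant times $\tau_k$, and the $w_k$ are uniformly bounded martingale differences.

For $\nu\ge0$, call an absolutely continuous path $v(t)\in[0,1]^3$ a \emph{$\nu$-path} if there is a measurable $b(t)\in[0,1]$ such that, almost everywhere,
\[
\norm{\dot v-D(b\mathbf e-v)}\le\nu,\qquad b\ge1-\nu\ \text{ if }\varphi(v)>\nu,\qquad b\le\nu\ \text{ if }\varphi(v)<-\nu .
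\]
Let $\Gamma=\{v\in[0,1]^3:\varphi(v)=0,\ x\le10^{-4},\ z\ge1/20\}$. It contains $v^\circ=(0,0.245,0.5)$.

\step1 Along any $0$-path started in $\Gamma$, the function $\varphi$ changes sign at some time in $[1,11]$, at a point with $x<10^{-4}$ and $z>1/20$.

\pstep1 We will use the following fact twice. If $A\ge0.49$ and $0\le A'\le1/2$, then
\begin{equation}\label{eq:chi}
A(e^{-t}-e^{-100t})-A'(1-e^{-t})>0\qquad\text{for }0<t\le1/2 .
\end{equation}
Indeed, after multiplication by $e^t$ the left side is concave, zero at $t=0$, and positive at $t=1/2$.

Along a $0$-path,
\[
\dot\varphi=50(b-x)+\frac{b-z}{200}-(b-y),
\]
which is increasing in $b$. On $\Gamma$ we have $y\ge0.02$, so $\dot\varphi\ge0.01$ for every $b\in[0,1]$. The path therefore enters $\{\varphi>0\}$, where $b=1$ and $1-x$, $1-y$, $1-z$ decay exponentially at rates $100$, $1$, $1/100$. Write
\[
\varphi=(1-y)-\frac{1-x}2-\frac{1-z}2-\theta .
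\]
In this phase $\varphi$ is at least the left side of \eqref{eq:chi} with $A=(1-x(0))/2$ and $A'=(1-z(0))/2+\theta$. It is also at most $e^{-t}-\theta$. So the phase ends at a time $t_1\in(1/2,6)$, and
\[
1-x(t_1)\le e^{-50},\qquad z(t_1)\ge1-0.95e^{-1/200}>0.0547 .
\]

At $t_1$ we have $1-y\ge(1-z)/2+\theta$, so $\dot\varphi\le50e^{-50}-\theta<0$ for every $b$. The path enters $\{\varphi<0\}$, where $b=0$ and $x,y,z$ decay at the same three rates. Measure $t$ from $t_1$. Now $-\varphi$ is at least the left side of \eqref{eq:chi} with $A=x(t_1)/2$ and $A'=z(t_1)/2-\theta$, so this phase lasts longer than $1/2$. It lasts less than $5$, because otherwise at $t=5$ we would have
\[
\varphi\ge\tfrac12(0.0547)e^{-0.05}-e^{-5}-\theta>0 .
\]
At its end, $x\le e^{-50}$ and $z\ge0.0547e^{-0.05}>0.052$. This point lies in $\Gamma$, so $\varphi$ then becomes positive.

\step2 There is $\nu\in(0,1/10]$ such that every $\nu$-path started in $\Gamma$ is in $\Gamma$ again at some time in $[1/2,12]$.

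\pstep2 Otherwise, take counterexamples with $\nu\to0$. They are uniformly Lipschitz. Along a subsequence, the paths converge uniformly on $[0,12]$ and the functions $b$ converge weakly in $L^2$. The limit is a $0$-path started in $\Gamma$. By Step 1 and the intermediate value theorem, all sufficiently close paths meet $\Gamma$ during $[1/2,12]$. This is a contradiction.

\step3 Let $\nu'=\nu/10$. For every sufficiently large $k_0$, the stopping time $n=\inf\{k\ge k_0:\norm{v_k-v^\circ}\le\nu'\}$ is finite with positive probability.

\pstep3 Both actions always have positive probability. So at each late iteration, with positive conditional probability, the trajectory starts at a prescribed state in $\{1,2,3\}$ and its scaled return is within $\nu'/2$ of a prescribed value in $\{0,1\}$. Adjust the coordinates one at a time. While a coordinate is more than $\nu'$ from its target, prescribe $1$ if it is below the target and $0$ if it is above. Each such update moves it towards the target by at least $\gamma_k\nu'/2$ and, for large $k_0$, by at most $\nu'$. Since the iterates are bounded and $\sum_k\gamma_k=\infty$, a bounded number of such updates suffices.

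\step4 With positive probability, $V_k$ does not converge to $J^*$.

\pstep4 Take $k_0$ large and condition on $\cF_n$ on the event $\{n<\infty\}$. Since $\sum_k\gamma_k^2<\infty$, Doob's inequality shows that with conditional probability at least $1/2$,
\[
\Big\lVert\sum_{l=j}^k\gamma_lw_l\Big\rVert\le\nu'\qquad\text{for all }k\ge j\ge n .
\]
On this event define
\[
\tilde v_n=v^\circ,\qquad\tilde v_{k+1}=\tilde v_k+\gamma_kp(2)D(b_k\mathbf e-\tilde v_k).
\]
The diagonal entries of $\gamma_kp(2)D$ lie in $[0,1]$, so $\tilde v_k\in[0,1]^3$. Subtract this recursion from \eqref{eq:v} and unroll it. The initial difference contributes at most $\nu'$, and so do the terms $o_l$ when $k_0$ is large. The noise terms carry weights in $[0,1]$ that increase with $l$, so summation by parts bounds their contribution by $\nu'$. Thus $\norm{v_k-\tilde v_k}\le3\nu'$ for all $k\ge n$.

Interpolate the $\tilde v_k$ linearly, with time steps $\gamma_kp(2)$. Since $\varphi$ is $2$-Lipschitz, $\gamma_k\to0$ and $\tau_k\to0$, \eqref{eq:b} shows that the interpolation is a $\nu$-path when $k_0$ is large. It is defined for all time because $\sum_k\gamma_k=\infty$. By Step 2, it meets $\Gamma$ at arbitrarily large times. The third coordinate of $v_k$ therefore has upper limit at least $1/20-3\nu'>0$, whereas $J^*=0$. \qed

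\end{document}
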